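\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Rt}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\TM}{\mathsf{M}}
\newcommand{\TG}{\mathsf{G}}
\newcommand{\wh}{\widehat w}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Tracking the Clairvoyant with Two Function Values:\\
Minimax Dynamic Regret in Dimension, Horizon and Path Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization in $\R^d$ when the learner observes two
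values of each loss and is compared with the minimizer of each loss. If the
minimizers have path variation $V^p_T$, the best known dynamic regret for
Lipschitz losses is $O(\sqrt{dT(1+V^p_T)})$. We show that the polynomial
dependence on $T$ can be removed, and we determine the price in the dimension.
First, we prove a lower bound of order
$\min\{T,\sqrt{dT(1+V^p_T)},\,d^2(1+V^p_T)\}$. Second, we give a policy with
dynamic regret $\widetilde O(d^2(1+V^p_T))$. It needs no smoothness, no curvature
and no knowledge of $V^p_T$, and it uses one bit of the feedback per step.
Together with the known bound, these results determine the minimax dynamic
regret on the Euclidean ball, up to logarithmic factors, for every dimension,
horizon and variation budget.
\end{abstract}

\section{Introduction}
In online convex optimization with two-point bandit feedback, a learner faces
unknown convex losses $f_1,\dots,f_T$ on a convex set $\Omega\subset\R^d$. At
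step $t$ she submits two points $\wh^1_t,\wh^2_t\in\Omega$, observes the value of
$f_t$ at both, and pays the average \citep{agarwal}. Against the best fixed
decision, the optimal regret for Lipschitz losses is of order $\sqrt{dT}$
\citep{duchi,shamir}. A more demanding benchmark is a clairvoyant who plays a
minimizer $w_t^*$ of $f_t$ at every step. The dynamic regret of a policy $\pi$ is
\begin{equation}\label{eq:regret}
\Rt^\pi(f_1,\dots,f_T)=\E\sum_{t=1}^T
\Big(\frac{f_t(\wh^1_t)+f_t(\wh^2_t)}2-f_t(w_t^*)\Big).
\end{equation}
\citet{yang} bounded it in terms of the \emph{path variation}
\[
V^p_T=\max_{w_t^*\in\arg\min_\Omega f_t}\ \sum_{t=1}^{T-1}\|w_t^*-w_{t+1}^*\|.
\]
Their bound for two-point feedback is $O(d\sqrt{T(1+V^p_T)})$, given a budget
for $V^p_T$. \citet{zhao} removed the need for the budget, and \citet{he}
improved the factor $d$ to $\sqrt d$.

The rate $\sqrt{TV^p_T}$ is usually described as optimal, but the supporting
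lower bounds concern different problems. That of \citet{yang} assumes gradients
with additive noise. Those of \citet{duchi} and \citet{zhao} allow comparators
that do not minimize the individual losses. We determine the optimal rate for
\eqref{eq:regret} itself. Table~\ref{tab} lists the bounds, and our
contributions are as follows.
\begin{itemize}
\item We prove that every policy has worst-case dynamic regret at least of order
$\min\{T,\sqrt{dT(1+V^p_T)},d^2(1+V^p_T)\}$. In particular, regret of order
$\sqrt{dT}$ is unavoidable for $d\le T\le d^3$, even when all losses have the
same unique minimizer.
\item We give a policy with dynamic regret $\widetilde O(d^2(1+V^p_T))$ for
arbitrary Lipschitz convex losses. Up to logarithmic factors, it improves on the
earlier bounds as soon as $T$ exceeds $d^3(1+V^p_T)$. By the lower bound, both
this threshold and the exponent of $d$ are best possible.
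\end{itemize}

\begin{table}[t]
\centering
\caption{Dynamic regret with two-point feedback for $1$-Lipschitz convex losses
on the unit ball. $\widetilde O$ hides powers of $\log(2dT)$.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
& Bound & Needs a budget\\
\midrule
\citet{yang} & $O(d\sqrt{T(1+V^p_T)})$ & yes\\
\citet{zhao} & $O(d\sqrt{T(1+V^p_T)})$ & no\\
\citet{he} & $O(\sqrt{dT(1+V^p_T)})$ & no\\
\midrule
Theorem~\ref{thm:upper} (upper bound) & $\widetilde O(d^2(1+V^p_T))$ & no\\
Theorem~\ref{thm:lower} (lower bound) &
$\gtrsim\min\{T,\sqrt{dT(1+V^p_T)},d^2(1+V^p_T)\}$ & \\
\bottomrule
\end{tabular}
\end{table}

Another way to avoid $\sqrt T$ is to assume smooth losses whose gradients change
slowly or can be predicted \citep{yang,yu,wang}. Such bounds are not comparable
with ours, since the gradient variation can be of order $T$ while the minimizer
stays fixed. For a fixed minimizer and \emph{exact subgradients}, recent
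variable-metric methods achieve regret $O(d)$ \citep{cai} and $O(\sqrt d)$
\citep{gupta,sakaue}. In our problem the minimizer moves, and the metric must be
learned from function values. For a single fixed loss, \citet{kerger} showed that
deterministic methods need nearly $d^2$ values to reach accuracy of order
$d^{-1/2}$, which corresponds to regret of order $d^{3/2}$.

We use several earlier ideas. The lower bound follows \citet{rajaraman}, who
treated noisy one-point feedback, in hiding a Gaussian matrix and tracking a
partial trace of its posterior Fisher information. Our observations are exact,
so the noise must come from the losses themselves and vanishes at the minimizer.
We handle this, and the second query, with a Hardy-type inequality. The upper
bound uses a determinant argument as in the online Newton step \citep{hak}, and
charges normalized metric updates to the nonnegative instantaneous regret as in
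\citet{cai}. Gaussian estimates of a metric appear in evolution strategies
\citep{hansen} and in \citet{lg}. We also use restarts at several time scales
\citep{hs}, regularizers of nearly linear growth \citep{jc}, and step sizes set
by the distance travelled \citep{ivgi}.

\section{Limits of Two-Point Bandit Feedback}

\subsection{Preliminaries}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the
Frobenius norm, $\B$ for the unit ball and $\varphi$ for the standard normal
density. The letter $C$ denotes a positive universal constant that may change
from line to line. The following assumption is in force throughout.

\begin{ass}\label{ass}
The set $\Omega$ is compact and convex, has diameter at most $r$, and contains
$R_1\B$ for some $R_1>0$. The losses are fixed in advance, and are convex and
$G$-Lipschitz on $\Omega$.
\end{ass}

A policy chooses $(\wh^1_t,\wh^2_t)$ as a measurable function of a random seed
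and the values observed before step $t$. For a budget $B_T\ge0$, let $\V_p$ be
the set of loss sequences with $V^p_T\le B_T$, and let $\Rt^\pi(\V_p,T)$ be the
supremum of \eqref{eq:regret} over $\V_p$.

\subsection{A Lower Bound}

\begin{thm}[lower bound]\label{thm:lower}
Let $\Omega=\B$ and $G=1$. For all $d,T\ge1$, all $B_T\ge0$ and every policy
$\pi$,
\[
\Rt^\pi(\V_p,T)\ge\frac1C\min\Big\{T,\ \sqrt{dT(1+B_T)},\ d^2(1+B_T)\Big\}.
\]
\end{thm}

\noindent{\bf Remark:} The hard losses contain a weak signal about the minimizer.
It is masked by noise proportional to the distance from a hidden subspace, and
locating a constant fraction of that subspace takes order $d^3$ steps. The next
lemma, proved in Appendix~\ref{app:info}, gives the resulting limit on learning
the signal.

\begin{lemma}\label{lem:info}
Let $m\ge6$ and $\alpha>0$. Let $W\in\R^{m\times m}$ and
$\theta,\xi_1,\xi_2,\ldots\in\R^m$ have independent $N(0,1/m)$ entries. At step
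$t$, a measurable rule uses $o_1,\dots,o_{t-1}$ to choose
$X_t,Y_t\in\R^{m\times2}$ with $X_t^\top X_t+Y_t^\top Y_t=I$, and observes
\[
o_t=Z_t^\top\xi_t-\alpha X_t^\top\theta\in\R^2,\qquad Z_t=Y_t-WX_t .
\]
Then every $Z_t$ has rank two almost surely. Moreover, every measurable function
$x$ of $o_1,\dots,o_t$ with $\|x\|\le1$ satisfies
$\E\ip{\theta}{x}\le4\sqrt{t(3/m^3+\alpha^2/m)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\lfloor d/2\rfloor$ and $c_1=2^{-14}$. Suppose first that $d\ge d_0$ for a
large universal constant $d_0$.

\emph{One block.} Fix $1\le T_0\le c_1m^3$ and put
$\alpha=\min\{1,\sqrt{c_1m/T_0}\}\ge1/m$. Let $x$ and $y$ denote the first and
second groups of $m$ coordinates of $w$. With $W,\theta,\xi_t$ as in
Lemma~\ref{lem:info}, define
\[
h_t(w)=\ip{\xi_t}{y-Wx}+\alpha\big(\tfrac18-\ip\theta x\big).
\]
Every $h_t$ vanishes at the point $w^*$ with $x^*=\theta/(8\|\theta\|^2)$,
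$y^*=Wx^*$ and, if $d$ is odd, last coordinate zero. Let $\mathcal E$ be the
event that $\|W\|\le3$, $\frac12\le\|\theta\|\le2$ and $\|\xi_t\|\le2$ for all
$t\le T_0$. Standard Gaussian tail bounds give
$\Pr(\mathcal E^c)\le(T_0+3)e^{-m/C}\le m^{-3}$. On $\mathcal E$ we have
$w^*\in\B$ and each $h_t$ is $10$-Lipschitz. For a number $\nu\in(0,1)$ chosen
below, set
\[
f_t(w)=\tfrac1{10}\max\{|h_t(w)|,\ \nu\|w-w^*\|\}\ \text{ on }\mathcal E,
\qquad f_t(w)=\|w\|\ \text{ on }\mathcal E^c .
\]
In both cases the losses are convex and $1$-Lipschitz, have minimum zero, and
share a unique minimizer.

Consider an auxiliary run in which $\pi$ receives the values of $|h_t|/10$. Fix
its seed. Let the columns of $\binom{X_t}{Y_t}$ be an orthonormal basis of a
plane containing the $(x,y)$ parts of both queries. Then $o_t$ determines the
feedback, so Lemma~\ref{lem:info} applies. Each query $w$ at a step $t\le T_0$
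therefore has $\E\ip\theta x\le8\sqrt{c_1}=1/16$. Since $\xi_t$ is independent of
$(w,W,\theta)$,
\[
\E h_t(w)\ge\alpha/16,\qquad \E h_t(w)^2\le C .
\]
These bounds persist after averaging over the seed.

Also $h_t(w)\ne0$ almost surely. Indeed, $h_t(w)=\alpha/8$ if $(x,y)=0$.
Otherwise $y-Wx\neq0$ because $Z_t$ has rank two, so $h_t(w)$ is conditionally a
nondegenerate Gaussian. We may thus choose $\nu$ so small that, with probability
at least $1-m^{-3}$, all $2T_0$ queries of the auxiliary run have
$|h_t(w)|\ge2\nu$. On the intersection $\mathcal E'$ of this event with
$\mathcal E$, the true and auxiliary runs coincide. By Cauchy--Schwarz, ten
times the expected loss of each true query is at least
\[
\E[h_t(w)1_{\mathcal E'}]\ge\alpha/16-Cm^{-3/2}\ge\alpha/32 .
\]
Hence the block has expected regret at least
$\alpha T_0/320\ge\min\{T_0,\sqrt{dT_0}\}/C$.

\emph{Many blocks.} Let $k=\min\{T,\lfloor1+B_T/2\rfloor\}$ and
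$T_0=\min\{\lfloor T/k\rfloor,\lfloor c_1m^3\rfloor\}$. Concatenate $k$
independent blocks. In each block we regard the earlier history as part of the
seed, and choose $\nu$ accordingly. Fill any remaining steps with the distance
to the last minimizer. Then $V^p_T\le2(k-1)\le B_T$, and the expected regret is
at least
\[
\frac kC\min\{T_0,\sqrt{dT_0}\}\ge\frac1C\min\{T,\sqrt{dkT},d^2k\}.
\]
The losses are independent of the seed of $\pi$, so some fixed sequence has at
least this regret. The claim follows since $k\ge\min\{T,(1+B_T)/3\}$.

For $d<d_0$, use $k$ blocks of length one with losses $\|w\pm e_1\|$ and
independent uniform signs. Each costs at least $1$ in expectation, which
suffices.
\end{proof}

\section{Optimal Dynamic Regret with Two-Point Bandit Feedback}

\subsection{The Policy}
Replacing $f_t$ by $w\mapsto f_t(rw)/(Gr)$ on $\Omega/r$, we may assume $G=r=1$.
For a small universal constant $\gamma\in(0,1)$, set
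\begin{gather*}
\eps=(2dT)^{-3},\qquad \ell=\log(1/\eps),\qquad L=\sqrt{8\ell},\qquad
n=\lceil\ell\rceil,\qquad\Omega'=(1-2\eps)\Omega,\\
\tau=\frac{\gamma^3}{d^2\ell^7},\qquad \eta=\frac{\gamma^2}{d^2\ell^5},\qquad
N=\Big\lceil\frac{48d\ell^2}\tau\Big\rceil,\qquad
\rho=\eps R_1,\qquad\delta=\eps^5\rho .
\end{gather*}
Then $\ell>2$, $2^n\ge T$, and
\begin{equation}\label{eq:par}
\tau\ell^2=\gamma\eta,\qquad \eta^2d\ell N\le49\gamma,\qquad
\tau^2d\ell^4N\le49\gamma,\qquad \tau d^2\ell^4\le\gamma .
\end{equation}
In the analysis, the constants $C$ do not depend on $\gamma$ until the value of
$\eta$ is substituted at the very end.

The policy keeps $n$ \emph{levels}. Level $j\in\{1,\dots,n\}$ consists of an
invertible matrix $F_j\in\R^{d\times d}$, a vector $a_j\in\R^d$, a scale $c_j>0$
and a counter $k_j$. To \emph{reset} it means to set
$(F_j,a_j,c_j,k_j)=(\eps I,0,\eps,0)$. We also fix $F_0=I$ and $F_{n+1}=\eps I$.
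Let $D_c(a',a)=\psi_c(a')-\psi_c(a)-\ip{\nabla\psi_c(a)}{a'-a}$ be the Bregman
divergence of the convex function
\[
\psi_c(a)=\begin{cases}\|a\|^2/(2c),&\|a\|\le c,\\
\|a\|\log(\|a\|/c)+c/2,&\|a\|>c,\end{cases}
\]
and let
\[
U(F)=2\|F\|_F^2-\log\det(FF^\top)+\eps^2\|F^{-1}\|_F^2 .
\]
The policy is Algorithm~\ref{alg}. Its queries lie in $\Omega$ because
$\rho+\delta<2\eps R_1$.

\begin{algorithm}[t]
\caption{Mirror descent with a hierarchy of learned metrics}\label{alg}
\begin{algorithmic}[1]
\STATE Set $w_1=0$ and reset all levels.
\FOR{$t=1,\dots,T$}
\STATE Draw independently $b$ uniform in $\B$, $z,z'\sim N(0,I)$, $\lambda$ with
$\log\lambda$ uniform in $[-2\ell,0]$, and a uniformly random \emph{test} from
$\{\TM_1,\dots,\TM_n,\TG_0,\dots,\TG_n\}$.
\STATE Let $v=\lambda F_j^{-1}z$ for the test $\TM_j$, and
$v=\frac12(F_j^{-1}z+\lambda F_{j+1}^{-1}z')$ for the test $\TG_j$.
\STATE Submit $\wh^1_t=w_t+\rho b$ and $\wh^2_t=\wh^1_t+\delta v/\|v\|$. The test
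\emph{fires} if
\[
\|v\|\big(f_t(\wh^2_t)-f_t(\wh^1_t)\big)/\delta>L .
\]
\STATE Set $w_{t+1}=w_t$.
\IF{the test is $\TG_j$ and it fires}
\STATE (Move) Let $w_{t+1}$ minimize over $w\in\Omega'$ the function
\[
\eta\ip{F_j^\top z}{w}+\tfrac12\|w-w_t\|^2
+\sum_{i=1}^nD_{c_i}\big(a_i+F_i(w-w_t),a_i\big).
\]
\STATE For $i=1,\dots,n$, set $a_i\leftarrow a_i+F_i(w_{t+1}-w_t)$ and then
$c_i\leftarrow\max\{c_i,\|a_i\|\}$.
\ELSIF{the test is $\TM_j$ and it fires}
\STATE (Stretch) $F_j\leftarrow(I+\tau(zz^\top-I))F_j$.
\STATE (Clip) Let $Q$ be $(F_jF_j^\top)^{-1/2}$ with its eigenvalues capped at
$1$, and set
\[
(F_j,\,a_j,\,c_j^2)\leftarrow(QF_j,\ Qa_j,\ c_j^2+\|a_j\|^2-\|Qa_j\|^2).
\]
\ENDIF
\STATE If the test fired and its index $j$ is at least $1$, increase $k_j$ by
one, and then reset level $j$ if $k_j=N$ or $U(F_j)>U(\eps I)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Informally, a gradient $g$ is new to level $j$ when $\|F_j^{-\top}g\|$ is large.
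The test $\TM_j$ detects this and, on average, enlarges $F_j$ along $g$. The test
$\TG_j$ gives a gradient estimate when $g$ is familiar to level $j$ but new to
level $j+1$. The variance of this estimate is charged to level $j$, which is
used at most $N=\widetilde O(d^3)$ times between resets. The scale $c_j$ acts as
the step size of the level, and it grows with the distance that the iterate
travels in the metric of $F_j$.

\subsection{An Upper Bound}

\begin{thm}[upper bound]\label{thm:upper}
Under Assumption~\ref{ass}, let $\pi$ be Algorithm~\ref{alg} with a sufficiently
small universal $\gamma$. For every choice of minimizers $w_1^*,\dots,w_T^*$,
\[
\Rt^\pi(f_1,\dots,f_T)\le C\,G\,d^2\log^{15/2}(2dT)
\Big(r+\log^2(2dT)\sum_{t=1}^{T-1}\|w_t^*-w_{t+1}^*\|\Big).
\]
\end{thm}

The proof rests on four lemmas, which are proved in the Appendix. The gradient
$g_t=\nabla f_t(\wh^1_t)$ exists almost surely and has norm at most one. In the
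\emph{ideal run} of the algorithm, a test fires when $\ip{g_t}v>L$. The first
lemma allows us to analyze this run in place of the actual one.

\begin{lemma}\label{lem:ideal}
In both runs $\eps\le c_j\le2T$ at all times. At the start of every step,
\[
\|a_j\|\le c_j,\quad\|F_j\|\le1,\quad
\eps^2\|F_j^{-1}\|_F^2\le U(F_j)\le3d\ell,\quad\|F_j^{-1}\|\le\eps^{-2}.
\]
With the same random draws, the two runs coincide with probability at least
$1-2T\eps$.
\end{lemma}

From now on we consider the ideal run. Condition on the past and on the vector
$b$ of step $t$, so that $g_t$ is fixed. For $0\le j\le n+1$, put
\[
\sigma_j=\|F_j^{-\top}g_t\|,\qquad \tilde g_j=F_j^{-\top}g_t/\sigma_j,\qquad
p_j=p_{j,t}=\int_{L/\sigma_j}^\infty\varphi(s)\,ds .
\]
If $g_t=0$, nothing fires and we take $\tilde g_j=0$ and $p_j=0$. Note that
$\|g_t\|\le\sigma_j\le\eps^{-2}$, and that $p_j\le e^{-L^2/8}=\eps$ when
$\sigma_j\le2$. Let $\E_t$ denote expectation given also the chosen test. Let
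$\beta$ be the indicator that the test fires, and $\bar\beta=\E_t\beta$.

\begin{lemma}\label{lem:test}
\begin{itemize}
\item[(a)] Under $\TM_j$, we have $\bar\beta\le p_j$ and
$\E_t[\beta(zz^\top-I)]=\mu_j\tilde g_j\tilde g_j^\top$, where $\mu_j\ge0$ and
$p_j-\eps\le2\ell\mu_j\le p_j\le\sigma_j/L$.
\item[(b)] Under $\TG_j$, we have $\bar\beta\le p_j+p_{j+1}$ and
$\E_t[\beta F_j^\top z]=\omega_jg_t$, where $0\le\omega_j\le1$. If
$\sigma_j\le L<\sigma_{j+1}$, then $\omega_j\ge c_*/(\ell L)$ with
$c_*=\varphi(4)(\log2)/4$.
\item[(c)] Under every test,
\[
\E_t[\beta(zz^\top-I)^2]\preceq Cd\ell^2(\bar\beta+\eps)I,\qquad
\E_t[\beta\|z\|^2e^{\eta\|z\|}]\le Cd\ell(\bar\beta+\eps).
\]
\end{itemize}
\end{lemma}

Let $q=1/(2n+1)$ be the probability of each test. The next lemma says that few
gradients are new to the first level over the whole horizon.

\begin{lemma}\label{lem:count}
$q\,\E\sum_{t=1}^Tp_{1,t}\le3N$.
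\end{lemma}

We now define the potential. Given the iterate $w$, a comparator $u\in\Omega'$
and a level $(F,a,c,k)$, let $\kappa=1/(40\ell)$ and
\begin{gather*}
y=a+F(u-w),\qquad \varrho=\sqrt{\|y\|^2+\kappa^2c^2},\qquad
\Gamma=3\log\frac{2T}c+2-\frac kN,\\
\Phi=D_c(y,a)-\psi_c(y)+\Gamma\varrho+\frac c8\Big(1-\frac kN\Big).
\end{gather*}
With $\Phi_j$ the value for level $j$, the potential is
$\Psi=\frac12\|w-u\|^2+\sum_{j=1}^n\Phi_j$.

\begin{lemma}\label{lem:pot}
Between steps, $\Psi$ is nonnegative and $C\ell^2$-Lipschitz in $u\in\Omega'$.
Initially $\Psi\le C$. Fix $u$ and let $\Delta=\ip{g_t}{w_t-u}$. The
$\E_t$-expectation of the change of $\Psi$ during step $t$ is at most
\[
C\ell T\eps+\begin{cases}
3\tau|\Delta|/L&\text{under }\TM_j,\\
-\eta\omega_j\Delta&\text{under }\TG_j,\ j\ge1,\\
-\eta\omega_0\Delta+p_1/N&\text{under }\TG_0 .
\end{cases}
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
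Let $u_t=(1-2\eps)w_t^*$, $\Delta_t=\ip{g_t}{w_t-u_t}$ and
$P=\sum_{t<T}\|w_t^*-w_{t+1}^*\|$. Convexity and the optimality of $w_t^*$ give
\begin{equation}\label{eq:sign}
0\le f_t(\wh^1_t)-f_t(w_t^*)\le\ip{g_t}{\wh^1_t-w_t^*}\le\Delta_t+3\eps .
\end{equation}
Apply Lemma~\ref{lem:pot} with $u=u_t$ and average over the test. The
conditional expected change of $\Psi$ is at most
\begin{equation}\label{eq:drift}
q\Big(-\eta\Delta_t\sum_{j=0}^n\omega_j+\frac{3n\tau}L|\Delta_t|
+\frac{p_{1,t}}N\Big)+C\ell T\eps
\ \le\ -\frac{qc_*\eta}{2\ell L}\Delta_t+\frac{qp_{1,t}}N+C\ell T\eps .
\end{equation}
To check this inequality, suppose first that $\Delta_t>L\eps$. Then
$\|g_t\|>L\eps$, so $\sigma_0\le L<\sigma_{n+1}$, and some $j$ has
$\sigma_j\le L<\sigma_{j+1}$. Lemma~\ref{lem:test}(b) gives
$\sum_j\omega_j\ge c_*/(\ell L)$. By \eqref{eq:par},
$3n\tau/L\le6\gamma\eta/(\ell L)\le c_*\eta/(2\ell L)$ for small $\gamma$. If
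instead $\Delta_t\le L\eps$, then $|\Delta_t|\le L\eps$ by \eqref{eq:sign}, and
all terms containing $\Delta_t$ are absorbed in $C\ell T\eps$.

Replacing $u_t$ by $u_{t+1}$ raises $\Psi$ by at most
$C\ell^2\|w_t^*-w_{t+1}^*\|$. We sum \eqref{eq:drift} over $t$ and use
$\Psi\ge0$, Lemma~\ref{lem:count} and $\ell T^2\eps\le C$ to obtain
\[
\frac{qc_*\eta}{2\ell L}\,\E\sum_{t=1}^T\Delta_t\le C(1+\ell^2P).
\]
With $\gamma$ now fixed, this reads
$\E\sum_t\Delta_t\le Cd^2\ell^{15/2}(1+\ell^2P)$. By \eqref{eq:sign} and
$\delta\le\eps$, the ideal run has regret at most $\E\sum_t\Delta_t+4T\eps$. The
realized regret of either run lies in $[0,T]$, so by Lemma~\ref{lem:ideal} the
actual run adds at most $2T^2\eps\le1$. Undoing the scaling gives the theorem.
\end{proof}

\noindent{\bf Remark:} The optimality of $w_t^*$ enters through the sign
condition in \eqref{eq:sign}. It lets the progress of the moves pay for the cost
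$|\Delta_t|$ of the metric updates. Arbitrary comparators do not satisfy it,
which is why the $\sqrt T$ lower bounds for them do not apply.

\begin{cor}\label{cor}
Let $\Omega=\B$, $G=1$ and
$\Lambda=\min\{T,\sqrt{dT(1+B_T)},d^2(1+B_T)\}$. For all $d,T\ge1$ and
$B_T\ge0$,
\[
\Lambda/C\le\inf_\pi\Rt^\pi(\V_p,T)\le C\Lambda\log^{19/2}(2dT).
\]
\end{cor}

\begin{proof}
The left inequality is Theorem~\ref{thm:lower}. Every policy has regret at most
$2T$. For $1$-Lipschitz convex losses on $\B$ and comparators of path length at
most $B_T$, \citet[Theorem~2.1 and Corollary~3.1]{he} give a two-point policy
with expected regret $O(\sqrt{dT(1+B_T)})$ when $d\ge3$. For $d\le2$ the bound
$O(d\sqrt{T(1+B_T)})$ of \citet{yang} has the same order.
Theorem~\ref{thm:upper} supplies the third term.
\end{proof}

\section{Conclusions}
We have determined, up to logarithmic factors, the minimax dynamic regret for
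Lipschitz convex losses under two-point bandit feedback. The square-root rate is
optimal for horizons between $d(1+V^p_T)$ and $d^3(1+V^p_T)$. For longer horizons
the regret is $d^2(1+V^p_T)$ up to logarithms, and this is attained without
knowing $V^p_T$. We have not optimized the logarithmic factors, and their correct
power remains open. Our policy also relies on exact function values, and it would
be interesting to find the optimal rate as a function of the noise in these
values.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2010)]{agarwal}
A.~Agarwal, O.~Dekel and L.~Xiao. Optimal algorithms for online convex
optimization with multi-point bandit feedback. \emph{COLT}, 2010.
\bibitem[Cai et~al.(2026)]{cai}
Y.~Cai, A.~Gupta, V.~Gupta, G.~Guruganesh, Y.~Jiang, C.~Liaw, A.~Mehta,
R.~Paes Leme, G.~Velegkas and D.~Wang. Efficient online inverse optimization
with $O(d)$ regret. arXiv:2609.13440, 2026.
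\bibitem[Duchi et~al.(2015)]{duchi}
J.~Duchi, M.~Jordan, M.~Wainwright and A.~Wibisono. Optimal rates for zero-order
convex optimization: The power of two function evaluations. \emph{IEEE
Transactions on Information Theory}, 61(5), 2015.
\bibitem[Gupta et~al.(2026)]{gupta}
A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme and D.~Woodruff.
Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.
\bibitem[Hansen and Ostermeier(2001)]{hansen}
N.~Hansen and A.~Ostermeier. Completely derandomized self-adaptation in evolution
strategies. \emph{Evolutionary Computation}, 9(2), 2001.
\bibitem[Hazan et~al.(2007)]{hak}
E.~Hazan, A.~Agarwal and S.~Kale. Logarithmic regret algorithms for online convex
optimization. \emph{Machine Learning}, 69, 2007.
\bibitem[Hazan and Seshadhri(2009)]{hs}
E.~Hazan and C.~Seshadhri. Efficient learning algorithms for changing
environments. \emph{ICML}, 2009.
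\bibitem[He et~al.(2025)]{he}
C.~He, B.~Jiang and S.~Zhang. Non-stationary bandit convex optimization: A
near-optimal algorithm with two-point feedback. arXiv:2508.04654, 2025 (version
of May 2026).
\bibitem[Ivgi et~al.(2023)]{ivgi}
M.~Ivgi, O.~Hinder and Y.~Carmon. DoG is SGD's best friend: A parameter-free
dynamic step size schedule. \emph{ICML}, 2023.
\bibitem[Jacobsen and Cutkosky(2022)]{jc}
A.~Jacobsen and A.~Cutkosky. Parameter-free mirror descent. \emph{COLT}, 2022.
\bibitem[Kerger(2026)]{kerger}
P.~Kerger. Closing the oracle-complexity gap in derivative-free convex
optimization: A near-quadratic lower bound from exact function values.
arXiv:2607.13335, 2026.
\bibitem[Lattimore and Gy\"orgy(2023)]{lg}
T.~Lattimore and A.~Gy\"orgy. A second-order method for stochastic bandit convex
optimisation. \emph{COLT}, 2023.
\bibitem[Rajaraman and Han(2026)]{rajaraman}
N.~Rajaraman and Y.~Han. The price of hidden curvature: Improved lower bounds for
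bandit convex optimization. arXiv:2607.18652, 2026.
\bibitem[Sakaue(2026)]{sakaue}
S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization and
applications to contextual search and online inverse optimization.
arXiv:2611.27572, 2026.
\bibitem[Shamir(2017)]{shamir}
O.~Shamir. An optimal algorithm for bandit and zero-order convex optimization
with two-point feedback. \emph{JMLR}, 18, 2017.
\bibitem[Wang et~al.(2026)]{wang}
S.~Wang, A.~Barik and V.~Y.~F. Tan. Bandit convex optimization with gradient
prediction adaptivity. arXiv:2605.22191, 2026.
\bibitem[Yang et~al.(2016)]{yang}
T.~Yang, L.~Zhang, R.~Jin and J.~Yi. Tracking slowly moving clairvoyant: Optimal
dynamic regret of online learning with true and noisy gradient. \emph{ICML},
2016.
\bibitem[Yu et~al.(2026)]{yu}
H.~Yu, Y.-H. Yan and P.~Zhao. Improved dimension dependence for bandit convex
optimization with gradient variations. arXiv:2602.04761, 2026.
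\bibitem[Zhao et~al.(2021)]{zhao}
P.~Zhao, G.~Wang, L.~Zhang and Z.-H. Zhou. Bandit convex optimization in
non-stationary environments. \emph{JMLR}, 22, 2021.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}

\paragraph{Regularization.}
Fix $X,Y$ with $X^\top X+Y^\top Y=I$. The map $Y$ is injective on $\ker X$, and
$WX$ can be prescribed freely on a complement of $\ker X$. Thus $Y-WX$ has rank
two for some $W$, and hence for almost every $W$, since its minors are
polynomials in $W$. If $(W,\theta,o_1,\dots,o_{t-1})$ has a Lebesgue density, it
follows that $Z_t$ has rank two almost surely and that $o_t$ has a conditional
density. Induction on $t$ gives the first claim.

Now add independent $N(0,\varsigma I/m)$ noise to each observation. As
$\varsigma\downarrow0$, the joint density of $(W,\theta,o_1,\dots,o_t)$ converges
almost everywhere to the original one. By Scheff\'e's lemma, the laws converge in
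total variation. Since $|\ip\theta x|\le\|\theta\|$ and the law of $\theta$ is
fixed, it suffices to prove the second claim for $\varsigma>0$.

Dropping the index $t$ from $X,Y,Z$, the conditional law of $o_t$ is then
\[
N\big(-\alpha X^\top\theta,\ M^{-1}/m\big),\qquad M=(Z^\top Z+\varsigma I)^{-1}.
\]
Its density is bounded, positive and smooth in $(W,\theta)$, with logarithmic
derivatives of polynomial growth. The posteriors thus have Gaussian tails, which
justifies the integrations by parts below.

\paragraph{Fisher matrices.}
In this appendix $\E_t$ denotes expectation given $o_1,\dots,o_t$. Let
$S_t\in\R^{m\times m}$ and $s_t\in\R^m$ be the gradients of the log posterior
density in $W$ and $\theta$. Define
\[
J_t=m^{-2}\E_t[S_t^\top S_t],\qquad J_t'=m^{-1}\E_t[s_ts_t^\top],\qquad
K_t=(J_t+J_t')/2 .
\]
Then $J_0=J_0'=I$. Let $\bar W=W-\E_tW$ and $\bar\theta=\theta-\E_t\theta$.
Integration by parts gives $\E_t[S_t^\top\bar W]=-mI$ and
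$\E_t[s_t\bar\theta^\top]=-I$, so $J_t$ and $J_t'$ are positive definite.
Expanding $\E_t\|\bar W+S_tJ_t^{-1}/m\|_F^2\ge0$ and
$\E_t\|\bar\theta+J_t'^{-1}s_t/m\|^2\ge0$ yields the Cram\'er--Rao bounds
\[
\E_t\|\bar W\|_F^2\ge\tr J_t^{-1},\qquad m\E_t\|\bar\theta\|^2\ge\tr J_t'^{-1}.
\]
By convexity of the trace of the inverse and by $1/a\ge1-\log a$,
\[
\tr J_t^{-1}+\tr J_t'^{-1}\ge2\tr K_t^{-1}\ge2m-2\log\det K_t .
\]
Since $\E\|\bar W\|_F^2\le m$ and $\E\|\bar\theta\|^2=1-\E\|\E_t\theta\|^2$, we
obtain
\begin{equation}\label{eq:cr}
\E\|\E_t\theta\|^2\le\frac2m\,\E\log\det K_t .
\end{equation}

\paragraph{Information in one step.}
Let $\chi=\sqrt m\,M^{1/2}(o_t+\alpha X^\top\theta)$. Given $W$, $\theta$ and the
past, it is standard normal in $\R^2$. Differentiating the log-likelihood gives
\[
S_t-S_{t-1}=-ZM^{1/2}(\chi\chi^\top-I)M^{1/2}X^\top,\qquad
s_t-s_{t-1}=-\alpha\sqrt m\,XM^{1/2}\chi .
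\]
Both increments have conditional mean zero. Using
$M^{1/2}Z^\top ZM^{1/2}\preceq I$ and $\E(\chi\chi^\top-I)^2=3I$, we get
\[
\E_{t-1}K_t-K_{t-1}\preceq\tfrac12(3/m^2+\alpha^2)\,\E_{t-1}[XMX^\top].
\]
Write $J=J_{t-1}$ and $\Theta=\tr(XMX^\top J^{-1})$. Concavity of $\log\det$ and
$K_{t-1}^{-1}\preceq2J^{-1}$ imply
\begin{equation}\label{eq:ld}
\E_{t-1}\log\det K_t\le\log\det K_{t-1}+(3/m^2+\alpha^2)\,\E_{t-1}\Theta .
\end{equation}

\paragraph{A Hardy-type inequality.}
We claim that $\E_{t-1}\Theta\le8$. Given the past, consider the vector field
$H(W)=ZMX^\top J^{-1}$ on $\R^{m\times m}$. Because $MZ^\top ZM\preceq M$, we have
$\|HJ^{1/2}\|_F^2\le\Theta$. The derivative of $H$ in a direction $A$ is
\[
-(I-ZMZ^\top)\,A\,XMX^\top J^{-1}+ZMX^\top A^\top H .
\]
The linear maps $A\mapsto PAP'$ and $A\mapsto PA^\top P'$ have traces
$\tr P\tr P'$ and $\tr(P^\top P')$. Since $\tr(ZMZ^\top)\le2$,
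\[
-\operatorname{div}H=\big(m-\tr(ZMZ^\top)\big)\Theta-\|HJ^{1/2}\|_F^2
\ge(m-3)\Theta .
\]
Let $\Pi$ be the orthogonal projection onto the range of $J^{-1/2}X$. It is
determined by the past, has rank at most two, and satisfies
$HJ^{1/2}\Pi=HJ^{1/2}$. Moreover,
$\E_{t-1}\|S_{t-1}J^{-1/2}\Pi\|_F^2=m^2\tr\Pi\le2m^2$. Integration by parts and
Cauchy--Schwarz give
\[
(m-3)\E_{t-1}\Theta\le\E_{t-1}\ip H{S_{t-1}}
=\E_{t-1}\ip{HJ^{1/2}}{S_{t-1}J^{-1/2}\Pi}\le\sqrt{2m^2\,\E_{t-1}\Theta}.
\]
Hence $\E_{t-1}\Theta\le2m^2/(m-3)^2\le8$.

By \eqref{eq:cr} and \eqref{eq:ld},
$\E\|\E_t\theta\|^2\le16t(3/m^3+\alpha^2/m)$. The lemma follows from
$\E\ip\theta x\le\E\|\E_t\theta\|$. \qed

\section{Proof of Lemma~\ref{lem:ideal}}\label{app:ideal}
The stretch multiplies $F_j$ by a matrix that is at least $I/2$, and the clip
replaces each singular value $s$ by $\min\{s,1\}$. So $F_j$ stays invertible, and
$\|F_j\|\le1$ between steps. The quantity $U(F)$ is the sum of
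$\phi(x)=2x-\log x+\eps^2/x$ over the eigenvalues of $FF^\top$. We have
$\phi(x)\ge\eps^2/x$, and the reset rule keeps
$U(F_j)\le U(\eps I)\le3d\ell\le\eps^{-2}$. This proves the bounds on $F_j^{-1}$.
We also note that $\phi$ increases on $[1,\infty)$, so a clip never increases $U$.

Every update restores $\|a_j\|\le c_j$, and $c_j$ does not decrease between
resets. Let $A$ be the sum of the amounts $\|a_j\|^2-\|Qa_j\|^2$ over the clips
since the last reset. Then $\sqrt{\|a_j\|^2+A}$ is unchanged by a clip and grows
by at most one in a move. Hence $\|a_j\|\le T$, $A\le T^2$, and
$c_j^2\le T^2+A\le2T^2$.

Suppose the two runs agree before step $t$. Let $D=\ip{g_t}v$, and let
$\widehat D$ be the quantity that the actual run compares with $L$. By convexity,
almost surely
\[
0\le\widehat D-D\le\ip{\nabla f_t(\wh^2_t)-\nabla f_t(\wh^1_t)}v .
\]
Given $v$, the two queries are uniform on balls of radius $\rho$ whose
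intersection contains a ball of radius $\rho-\delta$. Their laws are thus within
$d\delta/\rho$ in total variation. As $\E\|v\|\le\sqrt d\,\eps^{-2}$,
\[
\E(\widehat D-D)\le2(d\delta/\rho)\,\E\|v\|\le2d^{3/2}\eps^3\le\eps^2 .
\]
The runs separate only if $\widehat D-D\ge\eps$ or $D\in(L-\eps,L]$. The first
event has probability at most $\eps$ by Markov's inequality. So does the second:
given $b$, $\lambda$ and the test, $D$ is zero or a centered Gaussian, and every
centered Gaussian density is at most one on $[1,\infty)$. A union bound over $t$
finishes the proof. \qed

\section{Proof of Lemma~\ref{lem:test}}
We may assume $g_t\ne0$.

(a) The test fires when the standard normal variable $\ip{\tilde g_j}z$ exceeds
$s=L/(\lambda\sigma_j)$. Since $\lambda\le1$, we have $\bar\beta\le p_j$. Given
$\lambda$, the mean of $\beta(zz^\top-I)$ is
$s\varphi(s)\tilde g_j\tilde g_j^\top$, because
$\int_s^\infty(x^2-1)\varphi(x)\,dx=s\varphi(s)$. Averaging over $\lambda$ gives
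\[
\mu_j=\frac1{2\ell}\int_{L/\sigma_j}^{L/(\eps^2\sigma_j)}\varphi(s)\,ds .
\]
The upper limit is at least $L$, so the integral lies between $p_j-\eps$ and
$p_j$. Markov's inequality gives $p_j\le\sigma_j/L$.

(b) The test fires when
$D=\ip{F_j^{-\top}g_t}z+\lambda\ip{F_{j+1}^{-\top}g_t}{z'}$ exceeds $2L$. One of
the two summands must then exceed $L$, so $\bar\beta\le p_j+p_{j+1}$. Given
$\lambda$, we have $D\sim N(0,s^2)$ with $s^2=\sigma_j^2+\lambda^2\sigma_{j+1}^2$,
and the conditional mean of $F_j^\top z$ given $D$ is $Dg_t/s^2$. Hence
$\omega_j$ is the average over $\lambda$ of $\varphi(2L/s)/s\in[0,1]$.

If $\sigma_j\le L<\sigma_{j+1}$, the interval
$[L/(2\sigma_{j+1}),L/\sigma_{j+1}]$ lies in $[\eps^2,1]$, so it contains
$\lambda$ with probability $(\log2)/(2\ell)$. In that case $L/2\le s\le2L$ and
$\varphi(2L/s)/s\ge\varphi(4)/(2L)$.

(c) For a random variable $X\ge0$, H\"older's inequality and $\eps=e^{-\ell}$ give
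\[
\E_t[\beta X]\le\|X\|_{L^\ell}(\bar\beta+\eps)^{1-1/\ell}
\le e\|X\|_{L^\ell}(\bar\beta+\eps).
\]
For a unit vector $x$, the $L^{2\ell}$ norms of $\ip zx^2$ and $\|z\|^2$ are at
most $C\ell$ and $Cd\ell$. That of $e^{\eta\|z\|}\le e^{1+\eta^2\|z\|^2/4}$ is at
most $e(1-\ell\eta^2)^{-d/(4\ell)}\le C$. Now take
$X=\|(zz^\top-I)x\|^2\le2\|z\|^2\ip zx^2+2$ and $X=\|z\|^2e^{\eta\|z\|}$, and
bound their $L^\ell$ norms by Cauchy--Schwarz. \qed

\section{Proof of Lemma~\ref{lem:count}}
Consider the test $\TM_j$. Write $F=F_j$ and
$\Xi=\tau\beta(zz^\top-I)\succeq-I/2$. For $x\ge-1/2$ we have
$\log(1+x)\ge x-x^2$ and $(1+x)^{-2}\le1-2x+8x^2$. Therefore
\begin{align*}
U((I+\Xi)F)-U(F)\le{}&\tr\big[\Xi\,(4FF^\top-2I-2\eps^2F^{-\top}F^{-1})\big]\\
&+\tr\big[\Xi^2(2FF^\top+2I+8\eps^2F^{-\top}F^{-1})\big].
\end{align*}
By Lemma~\ref{lem:test}(a), the first term has mean at most
$\tau\mu_j(4\|g_t\|^2/\sigma_j^2-2)$, read as zero if $g_t=0$. If $\sigma_j\ge2$,
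this is at most $-\tau\mu_j$. If $\sigma_j<2$, it is at most $2\tau\mu_j$, and
$p_j\le\eps$. In both cases it is at most $-\tau(p_j-3\eps)/(2\ell)$.

The matrix multiplying $\Xi^2$ is positive definite with trace at most $Cd\ell$,
by Lemma~\ref{lem:ideal}. So by Lemma~\ref{lem:test}(c) and \eqref{eq:par}, the
second term has mean at most
$C\tau^2d^2\ell^3(p_j+\eps)\le\tau(p_j+\eps)/(4\ell)$ for small $\gamma$. The
clip does not increase $U$ (Appendix~\ref{app:ideal}). Before any reset, the
expected change of $U(F_j)$ under $\TM_j$ is thus at most
\begin{equation}\label{eq:vol}
-\frac\tau{4\ell}(p_j-7\eps).
\end{equation}

Let $P_j=q\,\E\sum_tp_{j,t}$. By Lemma~\ref{lem:test}, the expected total number
of increments of $k_j$ is at most $2P_j+P_{j+1}$. The expected number of resets
with $k_j=N$ is therefore at most $(2P_j+P_{j+1})/N$. Each of these raises
$U(F_j)$ by at most $3d\ell$, and every other reset lowers it. Summing
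\eqref{eq:vol} and using $U\ge0$ gives
\[
\frac\tau{4\ell}(P_j-7T\eps)\le3d\ell\Big(1+\frac{2P_j+P_{j+1}}N\Big).
\]
Since $12d\ell^2/\tau\le N/4$ and $7T\eps\le1$, we get
$P_j\le1+N/4+P_j/2+P_{j+1}/4$. Hence $P_j\le N+P_{j+1}/2$ for $1\le j\le n$.
Finally $P_{n+1}\le T\le2^n$, so $P_1\le2N+1\le3N$. \qed

\section{Proof of Lemma~\ref{lem:pot}}

\paragraph{Basic properties.}
Write $h=D_c(y,a)-\psi_c(y)$. Direct calculation gives
\begin{equation}\label{eq:h}
h=\begin{cases}
\dfrac{\|a\|^2}{2c}-\dfrac{\ip ay}c,&\|a\|\le c,\\[2ex]
\|a\|-\dfrac c2-\Big(1+\log\dfrac{\|a\|}c\Big)\dfrac{\ip ay}{\|a\|},&\|a\|>c .
\end{cases}
\end{equation}
Since $\eps\le c\le2T$ and $0\le k\le N$, we have $1\le\Gamma\le5\ell$ and
$\Gamma\kappa\le1/8$. When $\|a\|\le c$, it follows that
$\Phi\ge-\|y\|+\varrho\ge0$ and that $\Phi$ is $6\ell$-Lipschitz in $y$. As
$\|F_j\|\le1$ between steps, $\Psi$ is $(1+6n\ell)$-Lipschitz in $u$.

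A level that has just been reset has $\|y\|\le\eps$, so $\Phi\le C\ell\eps$.
Hence $\Psi\le C$ initially, and a reset raises $\Psi$ by at most $C\ell\eps$.

We record two more facts. Increasing $k$ by one lowers $\Phi$ by exactly
\begin{equation}\label{eq:credit}
(\varrho+c/8)/N .
\end{equation}
The move, the stretch and the clip do not depend on the counter, so we may
account for the increment before them. Next, raising $c$ to $c'$ with $y$ and $k$
fixed raises $\varrho$ by at most $\kappa(c'-c)$. It therefore changes $\Phi-h$
by at most
\begin{equation}\label{eq:raise}
-3\varrho\log(c'/c)+(c'-c)/4 .
\end{equation}

\paragraph{The move.}
Suppose $\TG_j$ fires. Updating $w$ and $a_i$ together leaves each
$y_i=a_i+F_i(u-w)$ unchanged. Keep the scales fixed for the moment. Let
$\mathcal D$ be the Bregman divergence of
$w\mapsto\frac12\|w\|^2+\sum_i\psi_{c_i}(a_i+F_i(w-w_t))$, formed with the old
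$a_i$. Then $w_{t+1}$ minimizes $\eta\ip{F_j^\top z}w+\mathcal D(w,w_t)$ over
$\Omega'$. By the three-point inequality of mirror descent, the change of $\Psi$
is
\[
\mathcal D(u,w_{t+1})-\mathcal D(u,w_t)\le-\eta\ip{F_j^\top z}{w_t-u}
+\Big[-\eta\ip z{F_j(w_{t+1}-w_t)}-\mathcal D(w_{t+1},w_t)\Big].
\]
For $j=0$ the bracket is at most $\eta^2\|z\|^2/2$. For $j\ge1$, keep only the
$j$th level in $\mathcal D$, and let $\vartheta=a_j/c_j$. The bracket is at most
\[
\sup_{a'}\big\{-\eta\ip z{a'-a_j}-D_{c_j}(a',a_j)\big\}
=\psi_{c_j}^*(\vartheta-\eta z)-\psi_{c_j}^*(\vartheta)
+\eta\ip{\nabla\psi_{c_j}^*(\vartheta)}z .
\]
The conjugate $\psi_c^*(x)$ equals $c\|x\|^2/2$ for $\|x\|\le1$ and
$c(e^{\|x\|-1}-\frac12)$ otherwise. Its Hessian is at most
$c\max\{1,e^{\|x\|-1}\}I$. Since $\|\vartheta\|\le1$, the bracket is at most
$\frac12c_j\eta^2\|z\|^2e^{\eta\|z\|}$. With the convention $c_0=1$, this covers
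$j=0$ as well.

Now suppose a scale $c$ is raised to $c'=\|a\|$. By \eqref{eq:h}, $h$ changes by
at most $-(c'-c)/2+\|y\|\log(c'/c)$. Adding \eqref{eq:raise} gives a nonpositive
total, so raising the scales does not increase $\Psi$.

By Lemma~\ref{lem:test}(b,c) and \eqref{eq:par}, for small $\gamma$ the move
changes $\Psi$ in expectation by at most
\[
-\eta\omega_j\Delta+Cc_j\eta^2d\ell(\bar\beta+\eps)
\le-\eta\omega_j\Delta+\frac{c_j}{8N}(\bar\beta+\eps).
\]
For $j\ge1$, the counter is incremented with probability $\bar\beta$, so
\eqref{eq:credit} cancels the term containing $\bar\beta$. The term containing
$\eps$ is at most $T\eps$. For $j=0$, we use
$\bar\beta\le p_0+p_1\le\eps+p_1$. Adding the cost of a possible reset proves
both claims for $\TG_j$.

\paragraph{The stretch.}
Consider $\TM_j$, which affects only level $j$, and drop the index $j$. Let
$\Xi=\tau\beta(zz^\top-I)$ and $x=F(w_t-u)=a-y$. The stretch replaces $y$ by
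$y-\Xi x$. The term $h$ is linear in $y$, and concavity of the square root gives
\[
\sqrt{\|y-\Xi x\|^2+\kappa^2c^2}\le\varrho-\frac{\ip y{\Xi x}}\varrho
+\frac{\|\Xi x\|^2}{2\varrho}.
\]
The gradient of $\Phi$ in $y$, taken at the counter value $k+1$, does not depend
on $(z,\lambda)$ and has norm at most $6\ell$. So the stretch changes $\Phi$ in
expectation by at most
\[
6\ell\,\|\E_t\Xi x\|+\frac{5\ell}{2\varrho}\,\E_t\|\Xi x\|^2 .
\]
If $g_t=0$, this vanishes. Otherwise $\ip{\tilde g}x=\Delta/\sigma$, and by
Lemma~\ref{lem:test}(a) the first term equals
$6\ell\tau\mu|\Delta|/\sigma\le3\tau|\Delta|/L$. For the second term, note that
\[
\|x\|^2/\varrho\le2(c^2+\varrho^2)/\varrho\le2(c/\kappa+\varrho)
\le C\ell(\varrho+c/8).
\]
By Lemma~\ref{lem:test}(c) and \eqref{eq:par}, for small $\gamma$ that term is at
most
\[
C\tau^2d\ell^4(\bar\beta+\eps)(\varrho+c/8)
\le(\bar\beta+\eps)(\varrho+c/8)/N .
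\]
Again \eqref{eq:credit} cancels the part containing $\bar\beta$. The rest is at
most $CT\eps$, because $\varrho\le\|a\|+1+c\le5T$.

\paragraph{The clip.}
It remains to show that the clip never increases $\Phi$. It maps $(a,y)$ to
$(Qa,Qy)$, where $0\prec Q\preceq I$. Define $A,B\ge0$ by
$A^2=\|a\|^2-\|Qa\|^2$ and $B^2=\|y\|^2-\|Qy\|^2$. The new scale is
$c'=\sqrt{c^2+A^2}$. Since $A\le c$,
\[
c'\le2c,\qquad c'-c\le\frac{A^2}{2c},\qquad\log\frac{c'}c\ge\frac{A^2}{4c^2}.
\]
First raise $c$ to $c'$ with $a$ and $y$ fixed. By \eqref{eq:h}, $h$ grows by at
most $(1-c/c')\|y\|\le\varrho\log(c'/c)$. Together with \eqref{eq:raise}, the
change of $\Phi$ is at most
\begin{equation}\label{eq:clip1}
-\frac{A^2\varrho}{2c^2}+\frac{A^2}{8c}.
\end{equation}
Let $\varrho'\le\varrho c'/c$ be the value of $\varrho$ after this step.

Now apply $Q$. Since $\ip a{(I-Q^2)y}\le AB$, the term $h$ changes by at most
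$-A^2/(2c')+AB/c'$. Since $\Gamma\ge1$, the term $\Gamma\varrho$ falls by at
least $B^2/(2\varrho')$. The change of $\Phi$ is thus at most
\begin{equation}\label{eq:clip2}
-\frac{A^2}{2c'}+\frac{AB}{c'}-\frac{B^2}{2\varrho'}
\le-\frac{A^2}{2c'}+\frac{A^2\varrho'}{2c'^2}
\le-\frac{A^2}{4c}+\frac{A^2\varrho}{2c^2}.
\end{equation}
The sum of \eqref{eq:clip1} and \eqref{eq:clip2} is nonpositive. Adding the cost
of a possible reset proves the claim for $\TM_j$. \qed

\end{document}
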